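\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Hs}{\mathbb{H}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MEB}{\mathrm{MEB}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\CI}{\widehat{\mathrm{CI}}_B^{\mathtt{Ball}}}
\newcommand{\COSI}{\mathtt{COSI}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Smallest Enclosing Ball:\\ Dimension-Free Confidence without Symmetry, Pilot, or Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

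\begin{document}
\maketitle

\begin{abstract}
On the real line, the HulC reports the smallest ball containing $B$ independent batch estimates. In high dimensions, the $\COSI$ framework of Kuchibhotla, Balakrishnan and Wasserman uses sets built around a pilot estimate instead. We ask whether the smallest ball itself is valid under median unbiasedness alone, and show that it is, in every Hilbert space. If each linear functional of the estimator has median bias at most $\Delta$, then the miscoverage is at most $CB^2(1/2+\Delta)^B$ for a universal constant $C$. The factor $B^2$ cannot be improved. We also prove a simultaneous version for arbitrary distributions. For the ball to meet all half-spaces of mass above $\varepsilon$ with probability $1-\alpha$, the worst-case number of draws is $(1+o(1))\log(\varepsilon\alpha)/\log(1-\varepsilon)$ as $\varepsilon\alpha\to0$. To first order, this is the cost of collecting $1/\varepsilon$ coupons. The corresponding number for the convex hull grows at least linearly with the dimension.
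\end{abstract}

\section{Introduction}
Confidence sets built from batch estimates require no estimate of a variance, a rate of convergence, or a limit law. The simplest one is the HulC interval of \citet{hulc}, which runs from the smallest batch estimate to the largest. This interval is both the convex hull of the estimates and the smallest ball containing them. The two descriptions differ in higher dimensions, where the convex hull becomes too thin to cover. In this paper, we study the ball.

We first fix the setting. Let $\Hs$ be a real separable Hilbert space and let $\theta(P)\in\Hs$ be a functional of the data distribution $P$. Let $\widehat\theta_1,\ldots,\widehat\theta_B$ be IID estimators, with errors $W_j=\widehat\theta_j-\theta(P)$. Their {\em median bias} is
\begin{equation}\label{eq:bias}
\Delta:=\sup_{u\in\Hs}\left(\Pb(\ip{u}{W_1}>0)-\frac12\right)_+.
\end{equation}
Thus $\Delta=0$ says that $W_1$ belongs to the scale-invariant class of half-space symmetric distributions. The quantity $\Delta$ involves one direction at a time, so univariate Berry--Esseen bounds can control it in any dimension. It places no restriction on the sizes of the errors.

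\paragraph{Review of Hulls, Pilots, and Margins.} Three existing approaches turn such estimators into a confidence set.
\begin{itemize}
\item {\bf Convex hulls:} For an absolutely continuous law on $\mathbb R^d$, the convex hull of $B$ draws misses any given point with probability at least $2^{1-B}\sum_{i<d}\binom{B-1}{i}$ \citep{wendel,wagner}. Coverage above $1/2$ therefore requires $B>2d$. In the other direction, $O(d/\varepsilon)$ draws cover a given point of Tukey depth $\varepsilon$ with probability $1/2$ \citep{hayakawa}. With $O((d/\varepsilon)\log(1/\varepsilon))$ draws, all half-spaces of mass $\varepsilon$ are met with the same probability \citep{haussler}.
\item {\bf Pilots:} The hunt-and-test construction of \citet{cosi} removes the dimension. One batch supplies a pilot estimate, which selects a direction, and the other batches perform a sign test in that direction. With pilot $\widehat\theta_1$ and the fewest possible batches, their $\COSI$-$\mathfrak m{+}{+}$ set is the ball centered at $\widehat\theta_1$ that just contains the other estimates. Its miscoverage is at most $(1/2+\Delta)^{B-1}$. The proof needs the center to be independent of the other estimates.
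\item {\bf Margins:} Every finite set has a subset of $O(1/\eta)$ points whose smallest ball, dilated by $1+\eta$, contains the whole set \citep{badoiu}. A union bound over subsets shows that this dilated ball has miscoverage at most $B^{O(1/\eta)}(1/2+\Delta)^B$. The dimension-free net theorems of \citet{adiprasito} and \citet{alon} also allow a margin $\eta$. All these bounds diverge as $\eta\downarrow0$.
\end{itemize}
The smallest ball has a center that depends on all the estimates, and it allows no margin. Its radius has been studied for spherically symmetric samples by \citet{henze}. We are not aware of a dimension-free bound on its miscoverage in terms of \eqref{eq:bias}, or of a dimension-free net theorem for it.

\paragraph{Main Contributions and Reading Guide.}
\begin{enumerate}
\item Section~\ref{sec:ball} bounds the miscoverage of the smallest ball by $CB^2(1/2+\Delta)^B$ and gives a matching lower bound at $\Delta=0$. Relative to the pilot ball, dropping the pilot costs $2\log_2\log_2(1/\alpha)+O(1)$ extra batches at level $\alpha$. Relative to the margin bound, the exponent $O(1/\eta)$ becomes $2$, with no dilation.
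\item Section~\ref{sec:net} makes no assumption on the law of the estimator. It shows that the ball meets all heavy half-spaces at once, and determines the required number of draws, including the leading constant. This section can be read independently of Section~\ref{sec:validity}.
\end{enumerate}
Both upper bounds come from deterministic counting results for finite subsets of $\Hs$. The supplement contains all proofs. Throughout, $C$ denotes a universal constant whose value may change between appearances.

\section{The Smallest Ball: Intuition and Description}\label{sec:ball}
Every finite nonempty set $A\subseteq\Hs$ lies in a unique closed ball of least radius, denoted by $\MEB(A)$. Two examples show why its coverage is delicate.

\begin{example}[Orthogonal Errors]\label{ex:orth}
Let $W_1$ be uniform on the $2d$ signed coordinate vectors of $\mathbb R^d$, where $B\ge2$ and $d\gg B^2$. With high probability the errors are orthonormal, so their convex hull misses the origin. Their smallest ball has squared radius $1-1/B$, and its center has squared norm $1/B$, so it covers the origin. The pilot ball has radius $\sqrt2$.

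Here all $B$ points are needed to determine the smallest ball, so it cannot be described by a small subsample. It also contains no atom other than the observed ones, so it is not a prediction set.
\end{example}

\begin{example}[Errors on Two Scales]\label{ex:scales}
Let $W_1\in\mathbb R$ equal $1$ or $-\delta$ with equal probabilities, so that $\Delta=0$. When both values occur, the origin is covered, but it is within $\delta$ of the boundary. If the radius is multiplied by any constant smaller than one, then the coverage is zero for small $\delta$, whatever the value of $B$. Hence no margin is available, and coverage can be decided by errors that are arbitrarily small compared with the radius.
\end{example}

\begin{algorithm}[Smallest ball confidence set]\label{alg:ball}
The inputs are IID data $X_1,\ldots,X_n$, an estimation procedure $\mathcal A$, and an integer $B\le n$.
\begin{enumerate}
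\item Form $B$ disjoint batches of size $\lfloor n/B\rfloor$.
\item Apply $\mathcal A$ to each batch to obtain $\widehat\theta_1,\ldots,\widehat\theta_B$.
\item Return $\CI:=\MEB(\{\widehat\theta_1,\ldots,\widehat\theta_B\})$, with center $\widehat c$ and radius $\widehat r$.
\end{enumerate}
\end{algorithm}
Step 3 is a convex quadratic program in $B$ variables that uses only the pairwise distances between the estimates.

\subsection{Validity of the Smallest Ball}\label{sec:validity}
\begin{theorem}[Finite-sample Validity]\label{thm:main}
For every $\Hs$, every $B\ge1$, and all IID estimators with median bias $\Delta<1/2$,
\begin{equation}\label{eq:sharp}
\Pb\left(\theta(P)\notin\CI\right)\le CB^2\left(\frac12+\Delta\right)^B.
\end{equation}
The following bound with explicit constants also holds:
\begin{equation}\label{eq:explicit}
\Pb\left(\theta(P)\notin\CI\right)\le 512\,B^{9/2}(2-4\Delta)^{-B}.
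\end{equation}
\end{theorem}
The proof is in Section~\ref{sec:proof-main}. It reveals the errors from the longest to the shortest and tracks the smallest ball through the origin that contains those seen so far. This ball acts as a pilot that is updated at every step. The prediction errors of the pilot are measured relative to the current scale, and their squares have a bounded sum, however many scales there are. Moreover, at most two large corrections are ever needed. This is the source of the factor $B^2$, which the next result shows to be necessary.

\begin{theorem}[Sharpness]\label{thm:lower}
For every $B\ge2$,
\[
\sup\,\Pb\left(\theta(P)\notin\CI\right)\ge\frac{B(B-1)}{4}\,2^{-B},
\]
where the supremum is over all $d$ and all error distributions on $\mathbb R^d$ with $\Delta=0$.
\end{theorem}
The proof is in Section~\ref{sec:proof-lower}. The worst-case miscoverage under half-space symmetry is therefore of exact order $B^22^{-B}$. This is the order that Wendel's formula gives for the convex hull in dimension three.

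\paragraph{Choice of $B$.} By Theorems~\ref{thm:main} and~\ref{thm:lower}, the least number of batches that gives level $\alpha$ under half-space symmetry in all dimensions is
\[
\log_2(1/\alpha)+2\log_2\log_2(1/\alpha)+O(1)\quad\mbox{as}\quad\alpha\to0.
\]
If $B$ satisfies $CB^22^{-B}\le\alpha$, then \eqref{eq:sharp} gives
\begin{equation}\label{eq:mult}
\Pb\left(\theta(P)\notin\CI\right)\le\alpha\times\exp(2B\Delta).
\end{equation}
This has the same multiplicative form as the guarantee for pilot balls in Theorem~5.1 of \citet{cosi}.

Our value of $C$ is very large, so \eqref{eq:sharp} determines the order of the miscoverage and is not a calibration rule. At $\Delta=0$, the bound \eqref{eq:explicit} certifies level $0.05$ with $B=37$. With very few batches, a dilated ball can be certified by the pilot argument. If $\ip{W_1}{W_j}\le0$, then $\theta(P)$ is within $h=\|\widehat\theta_1-\widehat\theta_j\|/2$ of the midpoint $w$ of these two estimates. Since $\|w-\widehat c\|^2+h^2\le\widehat r^{\,2}$, the ball with center $\widehat c$ and radius $\sqrt2\,\widehat r$ has miscoverage at most $(1/2+\Delta)^{B-1}$.

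\paragraph{Radius.} We always have $\widehat r\le\max_j\|W_j\|$, so the ball adapts to the unknown rate of the estimator. For the same estimates, $\widehat r$ lies between one half of the radius of the pilot ball and that radius. Like $\COSI$-$\mathfrak m{+}{+}$, the smallest ball does not attain the sub-Gaussian dependence on $\alpha$ of the $\COSI$-$\mathfrak m{+}$ set when the effective rank is large.

\begin{remark}[Mean in a Hilbert Space]
Let $\mathcal A$ be the sample mean and let $\theta(P)=\E[X_1]$. Suppose that, for some $\delta\in(0,1]$ and all $u\in\Hs$,
\[
\E|\ip{u}{X_1-\theta(P)}|^{2+\delta}\le L\left(\E\ip{u}{X_1-\theta(P)}^2\right)^{1+\delta/2}<\infty.
\]
The univariate Berry--Esseen bound gives $\Delta\le CL\lfloor n/B\rfloor^{-\delta/2}$, as in Section~5.2 of \citet{cosi}. Thus \eqref{eq:mult} yields asymptotic validity with no condition on the dimension or the spectrum of the covariance.
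\end{remark}

\begin{remark}[Role of the Norm]
The analogue for the supremum norm and coordinatewise medians is false. Let $W_1\in\mathbb R^d$ have IID Bernoulli$(1/3)$ coordinates, each of which has median zero. For fixed $B$ and $d\to\infty$, with probability tending to one some coordinate equals $1$ in all batches. The smallest cube centered at the coordinatewise midrange has half-side at most $1/2$, and so it misses the origin.
\end{remark}

\section{Simultaneous Validity for Arbitrary Distributions}\label{sec:net}
Now let $\widehat\theta_1,\ldots,\widehat\theta_B$ be IID from an arbitrary Borel probability measure $\mu$ on $\Hs$. The Tukey depth of $\theta\in\Hs$ is $\inf_{\|u\|=1}\mu\{x:\ip{u}{x-\theta}\ge0\}$. Define
\[
\widehat\varepsilon_B:=\sup_{\|u\|=1}\mu\{x:\ip{u}{x-\widehat c}>\widehat r\},
\]
the supremum of the masses of the half-spaces that miss the ball. It is a lower semicontinuous function of $(\widehat c,\widehat r)$, and hence is measurable. On the event $\{\widehat\varepsilon_B\le\varepsilon\}$, the ball contains {\em every} point of depth greater than $\varepsilon$.

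\begin{theorem}[Dimension-free Net Theorem]\label{thm:net}
Let $B\ge1$ and $\varepsilon\in(0,1/2]$.
\begin{enumerate}
\item[(a)] For every $\Hs$, every $\mu$, and every $\theta$ of depth at least $\varepsilon$,
\[
\Pb\left(\theta\notin\CI\right)\le(2+B\varepsilon)^C(1-\varepsilon)^B.
\]
\item[(b)] For every $\Hs$ and every $\mu$,
\[
\Pb(\widehat\varepsilon_B>\varepsilon)\le(2+B\varepsilon)^C\,\frac{(1-\varepsilon)^B}{\varepsilon}.
\]
\item[(c)] If $\dim\Hs\ge\lceil1/\varepsilon\rceil$, then
\[
\sup_\mu\,\Pb(\widehat\varepsilon_B>\varepsilon)\ge\frac13\min\left\{1,\frac{(1-\varepsilon)^B}{\varepsilon}\right\}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:size}
For $\varepsilon\in(0,1/2]$ and $\alpha\in(0,1/4]$, let $B^*(\varepsilon,\alpha)$ be the least $B$ such that $\Pb(\widehat\varepsilon_B>\varepsilon)\le\alpha$ for all $\Hs$ and $\mu$. Then
\[
B^*(\varepsilon,\alpha)=\frac{\log(1/(\varepsilon\alpha))+O(\log\log(1/(\varepsilon\alpha)))}{\log(1/(1-\varepsilon))},
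\]
with a universal implied constant.
\end{corollary}
Both results are proved in Section~\ref{sec:proof-net}. Part (a) shows that $O(1/\varepsilon)$ draws cover a given point of depth $\varepsilon$ with probability $1/2$, in place of $O(d/\varepsilon)$ for the convex hull. In part (b), the factor $(1-\varepsilon)^B/\varepsilon$ is the union bound for $1/\varepsilon$ fixed sets of mass $\varepsilon$. The remaining factor is polynomial in $B\varepsilon$. A factor polynomial in $B$ would not give the leading constant in Corollary~\ref{cor:size}.

\paragraph{Connection to Prediction Sets.} Proposition~5.2 of \citet{cosi} obtains confidence sets for medians from rectangular prediction sets. Example~\ref{ex:orth} shows that $\mu(\CI)$ can be arbitrarily small. Nevertheless, all the one-dimensional projections of the ball are prediction sets. With $B=B^*(\varepsilon,\alpha)$, with probability at least $1-\alpha$,
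\[
\mu\{x:|\ip{u}{x-\widehat c}|\le\widehat r\}\ge1-2\varepsilon\quad\mbox{for all unit vectors }u.
\]
This extends the distribution-free tolerance interval of \citet{wilks} to all directions at once, including directions chosen after seeing the data.

\section{Conclusions}
The smallest ball around the batch estimates is a confidence set in every Hilbert space under the assumption that the HulC uses on the line. Its worst-case miscoverage under half-space symmetry is of order $B^22^{-B}$. With no assumption at all, it meets every heavy half-space after a number of draws that matches the coupon collector's bound to first order.

Several questions remain. We have not determined the best constants, and the examples in Theorem~\ref{thm:lower} are far below our upper bounds for moderate $B$. Our proofs use identically distributed estimators, whereas the pilot construction needs only independence. They also use the inner product throughout, and we do not know which other norms admit such results.

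\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{E.\arabic{equation}}
\begin{center}
{\Large\bf Supplement to ``The Smallest Enclosing Ball''}
\end{center}

The proofs borrow four ideas. The update in Lemma~\ref{lem:progress} is the online maximum margin rule \citep{li}. Describing a sample by a few of its members is the idea of sample compression \citep{littlestone}. Proposition~\ref{prop:cut} uses Maurey's sampling argument \citep{pisier}. The passage from counts to probabilities is the double counting of \citet{clarkson}. The standard bounds for the first and third of these require a margin on a single scale, and the work below consists in handling all scales at once.

\section{Auxiliary Results on Enclosing Balls}
Fix points $y_1,\ldots,y_N\in\Hs$, not necessarily distinct, and write $[N]=\{1,\ldots,N\}$. For nonempty $S\subseteq[N]$, write $\MEB(S)$ for the smallest ball containing $\{y_j:j\in S\}$. We use the standard optimality condition:
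\begin{quote}
{\bf (M)} A closed ball containing a finite set is the smallest such ball if and only if its center is a convex combination of points of the set that lie on its boundary.
\end{quote}
Call $S$ {\em bad} if $0\notin\MEB(S)$. For bad $S$, let $c_S$ be the center of the smallest ball containing $0$ and all $y_j$, $j\in S$. In the convex combination given by (M), the origin has positive weight, since otherwise this ball would be $\MEB(S)$. Its radius is therefore $\|c_S\|$. For $y_j\neq0$, define the half-spaces
\[
Q_j^+:=\{z:\ip{z}{y_j}\ge\|y_j\|^2/2\},\qquad Q_j^-:=\{z:\ip{z}{y_j}\le0\}.
\]
Then $c_S\in Q_j^+$ for all $j\in S$, and
\begin{equation}\label{eq:kkt}
c_S=\sum_{j\in S}\lambda_jy_j,\quad\lambda_j\ge0,\quad\sum_{j\in S}\lambda_j\le1,\quad\ip{c_S}{y_j}=\frac{\|y_j\|^2}{2}\ \mbox{ if }\lambda_j>0.
\end{equation}
Set $\beta:=7/15$.

\begin{lemma}\label{lem:progress}
Let $S$ be bad. Let $A_1,\ldots,A_n$ be closed half-spaces containing $c_S$, and let $s_1\ge\cdots\ge s_n>0$. Let $z_t$ be the point of least norm in $K_t=A_1\cap\cdots\cap A_{t-1}$, where $K_1=\Hs$. Suppose that $K_t\subseteq Q_j^+$ whenever $j\in S$ and $\|y_j\|>s_t$. Put
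\[
d_t:=\dist(z_t,A_t),\qquad m_t:=\max_{j\in S}\dist(z_t,Q_j^+).
\]
Then
\begin{enumerate}
\item[(i)] $\sum_td_t^2/s_t^2\le1$;
\item[(ii)] at most two indices $t$ satisfy $d_t\ge\max\{m_t,\beta s_t\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $c=c_S$, $D_t=\|c\|^2-\|z_t\|^2$, $e_t=\|c-z_t\|$, and
\[
f(s):=\sum_{j\in S:\,\|y_j\|\le s}\lambda_j\|y_j\|.
\]
Since $z_t$ is the projection of the origin onto $K_t$,
\begin{equation}\label{eq:proj}
\|x\|^2-\|z_t\|^2\ge\|x-z_t\|^2\quad\mbox{for all }x\in K_t.
\end{equation}
Taking $x=c$ and $x=z_{t+1}$ gives $D_t\ge e_t^2\ge d_t^2$ and $D_t-D_{t+1}\ge d_t^2$. By \eqref{eq:kkt} and the hypothesis on $K_t$,
\begin{equation}\label{eq:dual}
D_t+e_t^2=2\ip{c}{c-z_t}=2\sum_{j\in S}\lambda_j\left(\frac{\|y_j\|^2}{2}-\ip{z_t}{y_j}\right)\le2m_tf(s_t).
\end{equation}

\noindent{\em Proof of (i).} Since $m_t\le e_t$, \eqref{eq:dual} implies $D_t\le f(s_t)^2$. Telescoping gives $\sum_{t:s_t\le s}d_t^2\le f(s)^2$ for every $s>0$. Hence
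\[
\sum_t\frac{d_t^2}{s_t^2}=\int_0^\infty\sum_{t:s_t\le s}d_t^2\,\frac{2\,ds}{s^3}\le\int_0^\infty f(s)^2\,\frac{2\,ds}{s^3}=\sum_{i,j\in S}\frac{\lambda_i\lambda_j\|y_i\|\|y_j\|}{\max\{\|y_i\|,\|y_j\|\}^2}\le1.
\]

\noindent{\em Proof of (ii).} Let $t<t'$, and let $w$ be the projection of $z_t$ onto $A_t$. Every $x\in A_t$ satisfies $\|x-z_t\|^2\ge d_t^2+\|x-w\|^2$. Apply this to $c$ and to $z_{t'}$. Together with \eqref{eq:proj}, it gives
\[
e_t^2\ge d_t^2+\|c-w\|^2,\qquad D_t\ge D_{t'}+d_t^2+\|z_{t'}-w\|^2.
\]
For $\kappa>0$ we have $\kappa a^2+b^2\ge\frac{\kappa}{1+\kappa}(a+b)^2$. By the triangle inequality,
\begin{equation}\label{eq:chain}
D_t+\kappa e_t^2\ge(1+\kappa)d_t^2+D_{t'}+\frac{\kappa}{1+\kappa}e_{t'}^2.
\end{equation}
Suppose that three indices satisfy the condition in (ii). Relabel them $1,2,3$ in increasing order, and write $f_i=f(s_i)$. By \eqref{eq:dual}, $2d_if_i\ge D_i+e_i^2$. Now use $D_3\ge e_3^2\ge d_3^2$ and \eqref{eq:chain} with $\kappa\in\{1,1/2\}$, followed by the AM--GM inequality:
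\begin{align*}
f_3&\ge d_3\ge\beta s_3,\\
f_2&\ge d_2+\frac{3d_3^2}{4d_2}\ge\frac23d_2+d_3\ge\beta\left(\frac23s_2+s_3\right),\\
f_1&\ge d_1+\frac{3d_2^2}{4d_1}+\frac{2d_3^2}{3d_1}\ge\left(1-\frac4{27}-\frac38\right)d_1+\frac23d_2+d_3\ge\beta\left(\frac{103}{216}s_1+\frac23s_2+s_3\right).
\end{align*}
On the other hand,
\[
1\ge\sum_{j\in S}\lambda_j\ge\frac{f_1-f_2}{s_1}+\frac{f_2-f_3}{s_2}+\frac{f_3}{s_3}.
\]
The right side is nondecreasing in each $f_i$, because $s_1\ge s_2\ge s_3$. It is therefore at least $\beta(103/216+2/3+1)=3241/3240>1$, a contradiction.
\end{proof}

\section{Auxiliary Results on Counting}
In the next two proofs, a {\em scan} visits the indices $i$ with $y_i\ne0$ in a fixed order of nonincreasing $\|y_i\|$. It maintains a closed convex set $K$, initially $\Hs$, and the point $z$ of least norm in $K$. To {\em impose} a half-space is to intersect $K$ with it and update $z$. A half-space imposed during the visit to $i$ is assigned the scale $\|y_i\|$.

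\begin{proposition}\label{prop:container}
Let $1\le B\le M\le N$, where $M$ need not be an integer. The number of bad sets $S$ of size $B$ such that $|\{i\in[N]:\ip{c_S}{y_i}>0\}|\le M$ is at most
\[
C\left(\frac{BN}{M}\right)^2\frac{M^B}{B!}.
\]
\end{proposition}
\begin{proof}
Let $\rho=B/M$, and let $\Gamma$ contain each element of $[N]$ independently with probability $\rho$. Fix a set $S$ as in the statement.

\paragraph{The scan.} On visiting $i$, put $s=\|y_i\|$ and do the following.
\begin{enumerate}
\item While $\max_{j\in S}\dist(z,Q_j^+)\ge\beta s$, impose $Q_j^+$ for the least maximizer $j$, and call $j$ a {\em hint}.
\item Put $a=\ip{z}{y_i}/s^2$. Call $i$ a {\em candidate} if $a>1/30$. Call a candidate {\em doubtful} if $a<\beta$.
\item If $i$ is a candidate and $i\in S$, impose $Q_i^+$. If $i$ is a candidate, $i\in\Gamma$, and $\ip{c_S}{y_i}\le0$, impose $Q_i^-$ and call $i$ {\em rejected}.
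\end{enumerate}
A rejected index that is not doubtful is called a {\em surprise}.

After Step 1, the distances from $z$ to $Q_i^+$ and $Q_i^-$ are $(1/2-a)_+s$ and $a_+s$, respectively. Since $1/2-\beta=1/30$, every $i\in S$ is a candidate, and so $Q_i^+$ is imposed during its visit. All imposed half-spaces contain $c_S$. Thus Lemma~\ref{lem:progress} applies, and it has two consequences.
\begin{itemize}
\item Each rejected index and each doubtful member of $S$ contributes more than $1/900$ to the sum in (i). There are at most $900$ such indices in total.
\item Each hint and each surprise satisfies the condition in (ii). If there are $h$ hints and $h'$ surprises, then $h+h'\le2$.
\end{itemize}
Let $Z$ be the number of candidates $i$ with $\ip{c_S}{y_i}\le0$. Whether $i$ is a candidate depends on $\Gamma$ only through the indices visited earlier. Hence $\rho\,\E[Z]$ equals the expected number of rejected indices, which is at most $900$. By Markov's inequality, with probability at least $1/2$ the number of candidates is at most $M':=\lfloor M+1800/\rho\rfloor$.

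\paragraph{The code.} Call an index {\em ordinary} if it is a member of $S$ that is not a hint, or a rejected index that is not a surprise. The code of the scan consists of:
\begin{itemize}
\item the ordered lists of hints and of surprises;
\item the set $R$ of positions of the ordinary indices in the sequence of candidates;
\item the set $I\subseteq[900]$ of positions of the rejected indices in the sequence of doubtful ordinary indices.
\end{itemize}
There are $h'+|I|$ rejected indices, and $|R|=B-h+|I|$.

The scan can be replayed from its code without knowing $S$ or $\Gamma$. In Step 1, keep imposing $Q_j^+$ for the next unused hint $j$ as long as $\dist(z,Q_j^+)\ge\beta s$. This agrees with the original scan, because its loop stops exactly when no member of $S$ meets this threshold. Step 2 uses only $z$. In Step 3, the lists identify hints and surprises, and $R$ identifies the ordinary indices. An ordinary index that is not doubtful belongs to $S$, and $I$ settles the doubtful ones. So the code determines both $S$ and the set of rejected indices.

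\paragraph{The count.} A given code can occur only if its rejected indices lie in $\Gamma$, which has probability $\rho^{h'+|I|}$. Each $S$ produces a code with $R\subseteq[M']$ with probability at least $1/2$, and different sets produce different codes. The number of sets is therefore at most
\[
2\sum_{h+h'\le2}N^{h+h'}\sum_{I\subseteq[900]}\rho^{h'+|I|}\binom{M'}{B-h+|I|}\le12\cdot2^{900}(\rho N)^2\rho^{-B}\max_{b\ge0}\rho^b\binom{M'}{b},
\]
where we used $\rho N\ge1$. Finally, $B^l/l!$ is maximized at $l=B$, so
\[
\rho^b\binom{M'}{b}\le\frac{(B+1800)^b}{b!}=\sum_{l=0}^b\frac{B^{l}}{l!}\,\frac{1800^{b-l}}{(b-l)!}\le e^{1800}\frac{B^B}{B!}.
\]
Substituting $\rho=B/M$ gives the result.
\end{proof}

\begin{proposition}\label{prop:exact}
If $N\ge56$, then at most $16N^4$ bad sets $S$ satisfy $\ip{c_S}{y_i}\le0$ for all $i\notin S$.
\end{proposition}
\begin{proof}
For such an $S$, run the scan that imposes $Q_i^+$ if $i\in S$ and $Q_i^-$ otherwise. Let $x_i$ be the value of $2\ip{z}{y_i}/\|y_i\|^2$ on arrival at $i$, clipped to $[0,1]$. It depends only on the labels $\mathbf 1\{j\in S\}$ of the earlier indices. By Lemma~\ref{lem:progress}(i),
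\begin{equation}\label{eq:brier}
\sum_i(\mathbf 1\{i\in S\}-x_i)^2\le4.
\end{equation}

We claim that $N^{-x^2}+N^{-(1-x)^2}\le\exp(e/N)$ for $x\in[0,1]$. By symmetry, assume $x\le1/2$, and put $L=\log N\ge4$. The logarithm of the left side is at most $N^{2x-1}-Lx^2$. For $x\le1/(2L)$, this is at most $e/N$. On $[1/(2L),1/2]$, the function $N^{2x-1}/x^2$ is log-convex, and its endpoint values $4eL^2/N$ and $4$ are at most $L$. So $N^{2x-1}-Lx^2\le0$ there, which proves the claim.

Arrange the label sequences of the sets $S$ in a binary tree of depth at most $N$. Give the edge that assigns the label $b$ to $i$ the weight $N^{-(b-x_i)^2}$. By the claim, the products of the weights along the root-to-leaf paths sum to at most $e^e<16$. By \eqref{eq:brier}, each product is at least $N^{-4}$.
\end{proof}

The last counting result does not use Lemma~\ref{lem:progress}, and its bound does not depend on $N$. For $T\subsetneq[N]$, let $c$ and $r$ be the center and radius of $\MEB([N]\setminus T)$, and define
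\[
\pi_T(y):=\|y-c\|^2-r^2.
\]
We say that $T$ is {\em cut off at} $o\in\Hs$ if
\begin{equation}\label{eq:cut}
\pi_T(y_j)>0\quad\mbox{and}\quad\pi_T(y_j)\ge\|y_j-o\|^2/4\quad\mbox{for all }j\in T.
\end{equation}

\begin{proposition}\label{prop:cut}
For every $o\in\Hs$ and $0\le k<N$, at most $(k+1)^C$ sets of size $k$ are cut off at $o$.
\end{proposition}
\begin{proof}
We may assume that $o=0$ and $k\ge1$. Let $\mathcal F$ be the family of these sets. By (M), each $T\in\mathcal F$ has a probability vector $\lambda^T$ on $[N]$ that vanishes on $T$, satisfies $\lambda_j^T\pi_T(y_j)=0$ for all $j$, and makes $\sum_j\lambda^T_jy_j$ the center of $\MEB([N]\setminus T)$.

\paragraph{Step 1: Signatures.} Fix $U\subseteq[N]$. Let $\psi_j=(1,y_j/\|y_j\|)\in\mathbb R\times\Hs$, with second component zero if $y_j=0$. Put
\[
G_T(s):=\sum_{j\in U:\,\|y_j\|\le s}\lambda_j^T\psi_j,\qquad s\ge0.
\]
Let $m=2^{21}$, draw $J_1,\ldots,J_m$ independently from $\lambda^T$, and set
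\[
\widehat G(s):=\frac1m\sum_{i=1}^m\psi_{J_i}\mathbf 1\{J_i\in U,\ \|y_{J_i}\|\le s\}.
\]
Symmetrize, condition on the draws, and sort them by $\|y_{J_i}\|$. Doob's $L^2$ inequality for the resulting Rademacher partial sums gives
\[
\E\sup_s\|\widehat G(s)-G_T(s)\|\le\frac2m\cdot2\sqrt{2m}=\frac1{256}.
\]
Choose a realization of $\widehat G$ within this distance of $G_T$, and call it the {\em $U$-signature} of $T$. There are at most $(|U|+1)^m$ possible signatures. Two sets with the same signature satisfy $\sup_s\|G_T(s)-G_{T'}(s)\|\le1/128$.

\paragraph{Step 2: Comparing two sets.} We claim that distinct $T,T'\in\mathcal F$ with the same $U$-signature satisfy
\begin{equation}\label{eq:pair}
w:=\lambda^T(T'\setminus U)+\lambda^{T'}(T\setminus U)>\frac1{64}.
\end{equation}
Write $c,\lambda,\pi$ and $c',\lambda',\pi'$ for the objects attached to $T$ and $T'$. Put
\[
d=\|c'-c\|,\qquad s=\max_{j\in T\triangle T'}\|y_j\|,\qquad\phi(y)=\pi(y)-\pi'(y)=\phi(0)+2\ip{c'-c}{y}.
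\]
By \eqref{eq:cut}, $\phi(y_j)$ is positive for $j\in T\setminus T'$ and negative for $j\in T'\setminus T$. In both cases $|\phi(y_j)|\ge\|y_j\|^2/4$. Both differences are nonempty, because $|T|=|T'|$. Hence $d,s>0$, and $\phi$ has a zero in the ball $\{\|y\|\le s\}$. It follows that
\begin{equation}\label{eq:phi}
|\phi(0)|\le2ds,\qquad\sup_{\|y\|\le s}|\phi(y)|\le4ds,\qquad d\ge s/16,
\end{equation}
where the last inequality comes from $s^2/4\le4ds$.

Next,
\[
2d^2=\sum_{j=1}^N(\lambda'_j-\lambda_j)\phi(y_j).
\]
The $j$th term equals $\lambda_j'\pi(y_j)+\lambda_j\pi'(y_j)$. It is zero for $j\in T\cap T'$ and nonpositive for $j\notin T\cup T'$. We may therefore bound the sum from above by restricting it to any superset of $T\triangle T'$. We use the union of $\{j\in U:\|y_j\|\le s\}$ and $(T\triangle T')\setminus U$.

By \eqref{eq:phi}, the second set contributes at most $4dsw$. Write $G_{T'}-G_T=(g_0,g_1)$. The first set contributes
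\[
\phi(0)g_0(s)+2\left\langle c'-c,\int_0^s(g_1(s)-g_1(t))\,dt\right\rangle\le\frac{2ds+4ds}{128}.
\]
Dividing by $ds$ gives $1/8\le2d/s\le6/128+4w$, which implies \eqref{eq:pair}.

\paragraph{Step 3: Iteration.} Assume that $\mathcal F$ is nonempty, and start with $\mathcal F_0=\mathcal F$ and $U_0=\emptyset$. Suppose that $|U_l|\le lk$, that all members of $\mathcal F_l$ have the same $U_l$-signature, and that $|\mathcal F_l|\ge2$. For each pair of members, one of the two terms in \eqref{eq:pair} exceeds $1/128$. By averaging, there is $T^*\in\mathcal F_l$ such that at least $(|\mathcal F_l|-1)/2\ge|\mathcal F_l|/4$ members $T$ satisfy
\[
\lambda^T(T^*\setminus U_l)>1/128.
\]
Put $U_{l+1}=U_l\cup T^*$. Among these members, let $\mathcal F_{l+1}$ be a largest class with a common $U_{l+1}$-signature.

For $l\ge1$, every $T\in\mathcal F_l$ has $\lambda^T(U_l)>l/128$. Since $\lambda^T$ is a probability vector, the process reaches a family of size one in fewer than $128$ rounds. Each round divides the size by at most $4(128k+1)^m$. Hence $|\mathcal F|\le(4(128k+1)^m)^{128}\le(k+1)^C$.
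\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}
Extend the errors to an IID sequence $W_1,W_2,\ldots$, and take $y_i=W_i$. Miscoverage is the event $\mathcal E$ that $[B]$ is bad.

Fix $p\in(1/2+\Delta,1)$, and apply Proposition~\ref{prop:container} with $M=pN$ and $N$ large. Let $\mathcal E_N$ be the event that $[B]$ is one of the sets counted there. By exchangeability,
\[
\binom NB\Pb(\mathcal E_N)\le C\left(\frac Bp\right)^2\frac{(pN)^B}{B!}.
\]
Condition on $W_1,\ldots,W_B$ such that $\mathcal E$ holds. Each later $W_i$ satisfies $\ip{c_{[B]}}{W_i}>0$ with probability at most $1/2+\Delta<p$. By the law of large numbers and dominated convergence, $\Pb(\mathcal E_N)\to\Pb(\mathcal E)$. Thus $\Pb(\mathcal E)\le4CB^2p^B$. Letting $p\downarrow1/2+\Delta$ proves \eqref{eq:sharp}.

The right side of \eqref{eq:explicit} exceeds one for $B\le27$. For $B\ge28$, take $N=2B$. Given $\mathcal E$, the last $B$ points all satisfy $\ip{c_{[B]}}{W_i}\le0$ with probability at least $(1/2-\Delta)^B$. Exchangeability and Proposition~\ref{prop:exact} give
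\[
\binom{2B}{B}\left(\frac12-\Delta\right)^B\Pb(\mathcal E)\le16(2B)^4.
\]
Since $\binom{2B}{B}\ge4^B/(2\sqrt B)$, this proves \eqref{eq:explicit}.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:proof-lower}
Let $m\ge1$ and $\eta=1/(8m)$. Choose unit vectors $u_1,\ldots,u_{2m}\in\mathbb R^{2m}$, split into two groups of size $m$, such that for $i\ne j$,
\[
\ip{u_i}{u_j}=\begin{cases}\eta,&\mbox{if $i$ and $j$ are in different groups},\\-2\eta,&\mbox{if they are in the same group}.\end{cases}
\]
The prescribed Gram matrix is strictly diagonally dominant, so such vectors exist and are linearly independent. Let $J$ be uniform on $[2m]$, and let $W_1$ equal $u_J$ or $-\eta u_J/2$ according to an independent fair coin. For each $v$ and $J$, at most one of these two vectors has positive inner product with $v$. Hence $\Delta=0$.

Consider the event that the $B$ sampled indices are distinct, that exactly two errors are unit vectors, and that these two, say $u_i$ and $u_j$, come from different groups. As $m\to\infty$, its probability tends to $\frac12\binom B22^{-B}$. We show that the ball misses the origin on this event.

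Let $c=(u_i+u_j)/(2+2\eta)$. Then $\ip{c}{u_i}=\ip{c}{u_j}=1/2$. Every other sampled error $y=-\eta u_l/2$ satisfies
\[
\ip{c}{y}=\frac{\eta^2}{4(1+\eta)}>\frac{\eta^2}{8}=\frac{\|y\|^2}{2}.
\]
So the ball with center $c$ and radius $\|c\|$ has $0,u_i,u_j$ on its boundary and the other errors in its interior. Since $c$ is a convex combination of $0,u_i,u_j$, (M) shows that this ball is $\MEB(\{0,W_1,\ldots,W_B\})$. If the origin belonged to $\MEB(\{W_1,\ldots,W_B\})$, the two balls would coincide, and (M) would make $c$ a convex combination of $u_i$ and $u_j$. This is impossible, because these vectors are linearly independent and the coefficients of $c$ sum to $1/(1+\eta)<1$.\qed

\section{Proofs of Theorem~\ref{thm:net} and Corollary~\ref{cor:size}}\label{sec:proof-net}
\paragraph{Parts (a) and (b).} Let $k\ge1$ and $N=B+k$. Let $y_1,\ldots,y_N$ be IID from $\mu$, the first $B$ being the estimates. Put $T=\{B+1,\ldots,N\}$, so that $\pi_T(x)=\|x-\widehat c\|^2-\widehat r^{\,2}$.

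Suppose that $\theta$ has depth at least $\varepsilon$ and lies outside the ball. The half-space $\{x:\ip{\theta-\widehat c}{x-\theta}\ge0\}$ has mass at least $\varepsilon$, and its points satisfy
\[
\pi_T(x)\ge\pi_T(\theta)+\|x-\theta\|^2>\|x-\theta\|^2.
\]
So $T$ is cut off at $\theta$ with conditional probability at least $\varepsilon^k$. By exchangeability and Proposition~\ref{prop:cut},
\begin{equation}\label{eq:transfer-a}
\binom{B+k}{k}\varepsilon^k\,\Pb\left(\theta\notin\CI\right)\le(k+1)^C.
\end{equation}

Suppose instead that $\widehat\varepsilon_B>\varepsilon$. Then some half-space $H=\{x:\ip{u}{x-\widehat c}>\widehat r\}$ with $\|u\|=1$ has mass above $\varepsilon$. Let $\tau=\widehat c+\widehat ru$. For $x\in H$, we have $\pi_T(x)>0$ and
\[
\pi_T(x)-\|x-\tau\|^2=2\widehat r\,(\ip{u}{x-\widehat c}-\widehat r)\ge0.
\]
With conditional probability at least $\varepsilon^k$, all the points $y_j$, $j\in T$, lie in $H$. In that case, let $o$ be one of them that is nearest to $\tau$. Then $\|y_j-o\|\le2\|y_j-\tau\|$ for $j\in T$, so $T$ is cut off at $o$. Applying Proposition~\ref{prop:cut} at each of the points $y_1,\ldots,y_N$ gives
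\begin{equation}\label{eq:transfer-b}
\binom{B+k}{k}\varepsilon^k\,\Pb(\widehat\varepsilon_B>\varepsilon)\le(B+k)(k+1)^C.
\end{equation}
Both \eqref{eq:transfer-a} and \eqref{eq:transfer-b} hold trivially for $k=0$.

The numbers $\binom{B+k}{k}\varepsilon^k(1-\varepsilon)^{B+1}$, $k\ge0$, form a negative binomial distribution with mean $(B+1)\varepsilon/(1-\varepsilon)\le4B\varepsilon$. By Markov's inequality, some integer $k\le8B\varepsilon$ satisfies
\[
\binom{B+k}{k}\varepsilon^k(1-\varepsilon)^{B}\ge\frac1{2(1+8B\varepsilon)}.
\]
For this $k$, \eqref{eq:transfer-a} bounds the probability in (a) by $2(1+8B\varepsilon)^{C+1}(1-\varepsilon)^B$. The bound from \eqref{eq:transfer-b} is larger by a factor $B+k\le5(B\varepsilon)/\varepsilon$. Enlarging $C$ proves (a) and (b).

\paragraph{Part (c).} Let $q=\lceil1/\varepsilon\rceil-1$, so that $q\varepsilon<1$ and $q\ge1/(2\varepsilon)$. Take orthonormal vectors $v_0,\ldots,v_q$ and $\varepsilon'\in(\varepsilon,1/q)$. Let $\mu$ put mass $\varepsilon'$ on each of $v_1,\ldots,v_q$ and the remaining mass on $v_0$.

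If exactly $l$ atoms are observed, then the ball is centered at their average and has squared radius $1-1/l$. An unobserved atom is at squared distance $1+1/l$ from the center, and so lies in a half-space that misses the ball. Let $Z$ be the number of unobserved atoms among $v_1,\ldots,v_q$. Then $Z\ge1$ implies $\widehat\varepsilon_B>\varepsilon$. With $x=\E[Z]=q(1-\varepsilon')^B$, we have $\E[Z^2]\le x+x^2$, and hence $\Pb(Z\ge1)\ge x/(1+x)$. Letting $\varepsilon'\downarrow\varepsilon$ gives the lower bound $y/(2+y)\ge\min\{1,y\}/3$, where $y=(1-\varepsilon)^B/\varepsilon$.

\paragraph{Corollary~\ref{cor:size}.} Put $L=\log(1/(\varepsilon\alpha))>2$ and $\ell=\log(1/(1-\varepsilon))\in[\varepsilon,1]$. Since $\alpha<1/3$, part (c) forces $B^*\ell\ge L-\log3$. By part (b), any $B$ with $(2+B\ell)^Ce^{-B\ell}\le e^{-L}$ is sufficient. This holds for $B=\lceil(L+C'\log L)/\ell\rceil$ when $C'$ is a large enough universal constant.\qed

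\end{document}
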